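# SELF-ENFORCING RULES FOR THE TWO-ARMED BANDIT WITH FINITE MEMORY AND RARE SLIPS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Suppose that each toss in Robbins' two-coin problem is made by a new player. She sees only the last $r$ tosses, does not know how many preceded them, and cares only about her own toss. With probability $\varepsilon>0$ she slips and tosses the coin she did not choose. Slips are not marked in the record.

Although no player has a reason to experiment, the players learn. For every prior and every stationary equilibrium, the expected long-run loss is $O(1/r)$ in the limit $\varepsilon\to0$. It tends to zero as $r\to\infty$ and $\varepsilon\to0$ at any relative rates.

More can be said when the probabilities of heads, $0<p_2<p_1<1$, are known and either coin is equally likely to be the better one. As $\varepsilon\to0$, every equilibrium then does at least as well as Robbins' rule. If also $p_1+p_2>1$ and $r$ is large, every symmetric equilibrium does exactly as well in the limit, and after $r$ tails of one coin it must use the randomization introduced by Samuels.

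**2. The problem and the rules.** Robbins [10] asked how to choose between two coins, knowing only the last $r$ tosses, so as to obtain many heads. Let $p_1>p_2$ be the probabilities of heads, let $q_i=1-p_i$, and let $n_1/n_2$ be the limiting ratio of tosses of the better coin to tosses of the worse. Robbins' rule changes coins after $r$ tails and has $n_1/n_2=(q_2/q_1)^r$. Isbell [7] and Smith and Pyke [14] raised this ratio by subjecting the new coin to harder tests. Samuels [12] raised it again by postponing the test with probability $b$. His gain is greatest as $b\to1$, although $b=1$ itself is excluded.

These rules are meant for a single experimenter, who will accept a loss during a test for the sake of later tosses. We ask what can be achieved when nobody will.

Call the coins $A$ and $B$. The pair $\theta=(p_A,p_B)$ is drawn once from a prior $\mu$ on $[0,1]^2$, known to all players. Put $q_A=1-p_A$, $q_B=1-p_B$ and $\Delta=p_A-p_B$.

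A toss is recorded as one of the letters $A_H,A_T,B_H,B_T$. A bare $A$ or $B$ denotes a toss whose outcome is unspecified. Words are written with the oldest letter first. The *pattern* of a word is its sequence of coins, and its *level* is the number of its tosses of $B$. A *state* is a word of length $r$ with all outcomes specified.

A *rule* gives the probability $\tau(u)$ of choosing $B$ in state $u$. Slips have probability $\varepsilon\in(0,\frac12)$, so $B$ is actually tossed with probability $\varepsilon+(1-2\varepsilon)\tau(u)$. One of the states $A_H^r$, $A_T^r$ can be reached from every state. Hence for each $\theta$ there is a unique stationary law, which is continuous in $(\theta,\tau)$ and gives all limiting frequencies. Let $\pi_\theta(z)$ be the stationary probability of the word $z$, and put

$$\langle g,z\rangle=\int g(\theta)\,\pi_\theta(z)\,d\mu(\theta),\qquad \nu(z)=\langle\Delta,z\rangle .$$

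A player placed at random in a very long sequence, who sees $u$, prefers $A$ if $\nu(u)>0$ and $B$ if $\nu(u)<0$. We therefore call the rule an *equilibrium* if

$$\tau(u)=0\ \text{ whenever }\nu(u)>0,\qquad \tau(u)=1\ \text{ whenever }\nu(u)<0. \tag{2.1}$$

Equilibria exist by Kakutani's fixed point theorem. Let $\bar u$ be $u$ with the names of the coins exchanged, and call a rule *symmetric* if $\tau(\bar u)=1-\tau(u)$. If $\mu$ is symmetric, the same theorem gives a symmetric equilibrium.

Slips cannot be dispensed with. Let $p_A=\frac12$, let $p_B$ be uniform on $[0,0.9]$, and let $\varepsilon=0$. Then tossing $A$ forever satisfies (2.1), however large $r$ is.

**3. The performance of the rules.** Let $D=|\Delta|$, and let $w(\theta)$ be the limiting proportion of tosses made with the worse coin. The *loss* $\int Dw\,d\mu$ is the expected amount by which the limiting proportion of heads falls short of $\max(p_A,p_B)$.

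**Theorem 1.** *For each integer $s\ge1$ there is a constant $C_s$ such that, for every prior, every $r\ge4s+3$, every $\varepsilon\in(0,\frac12)$ and every equilibrium,*

$$\int D(1+D)^s\,w\,d\mu\ \le\ \int D(1-D)^s\,d\mu+C_s\varepsilon . \tag{3.1}$$

*In particular the loss is at most $1/(es)+C_s\varepsilon$.*

Take $s=\lfloor(r-3)/4\rfloor$ and let $\varepsilon\to0$. The limiting loss is $O(1/r)$ for all priors, which is the order of the worst-case loss of Robbins' rule. By (3.1) it is $O(1/r^2)$ if $\mu$ has a bounded density. It is at most $[(1-\delta)/(1+\delta)]^s$ if $D\ge\delta$ almost surely. Since $C_s$ does not depend on $r$, the loss also tends to zero whenever $r\to\infty$ and $\varepsilon\to0$ together.

For the other two theorems, fix $0<p_2<p_1<1$. The *two-point prior* gives probability $\frac12$ to each of $\theta=(p_1,p_2)$ and $\theta=(p_2,p_1)$. Denote the two stationary laws by $\pi_+$ and $\pi_-$, and put

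$$n_1/n_2=\frac{\pi_+(A)+\pi_-(B)}{\pi_+(B)+\pi_-(A)} .$$

For symmetric rules this agrees with the earlier meaning of $n_1/n_2$. Let

$$\lambda_k=(q_2/q_1)^{r-k}(p_1/p_2)^k,\qquad \lambda^*=\max_{0\le k<r/2}\lambda_k . \tag{3.2}$$

Thus $\lambda_0$ is Robbins' ratio. If $p_1+p_2\ge1$ then $\lambda^*=\lambda_0$. Otherwise the maximum occurs at $k=\lfloor(r-1)/2\rfloor$.

**Theorem 2.** *For the two-point prior and any fixed $r\ge1$, every family of equilibria satisfies*

$$\liminf_{\varepsilon\to0}\,n_1/n_2\ \ge\ \lambda^* .$$

**Theorem 3.** *There are constants $C$ and $r_0$, depending only on $p_1,p_2$, such that every family of symmetric equilibria for the two-point prior, with $r\ge2$ fixed, has the following properties.*

(a) $\limsup_{\varepsilon\to0}n_1/n_2\le Cr^2\lambda^*$.

(b) *Suppose that $p_1+p_2>1$ and $r\ge r_0$. Then*

$$\lim_{\varepsilon\to0}\,n_1/n_2=(q_2/q_1)^r .$$

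*Moreover, for all small $\varepsilon$, a player who sees $r$ tosses of one coin chooses it again if any of them was a head. If all were tails, she chooses it again with a probability $b<1$, and $b\to1$ as $\varepsilon\to0$.*

Theorems 2 and 3(a) determine the exponential rate of growth in $r$ for all symmetric equilibria. In case (b), the reluctance that Samuels recommended to the experimenter is forced on the players by (2.1).

**4. Arbitrary priors.** In this section the constant in $O(\cdot)$ depends only on a bound for the lengths of the words involved. It does not otherwise depend on $r$, nor on $\mu$, $\varepsilon$ or the equilibrium. Every statement also holds with the coins exchanged and $\Delta$ replaced by $-\Delta$.

Suppose that $g\le\alpha\Delta$ almost surely, for some constant $\alpha>0$. A state with $\tau(u)>0$ has $\nu(u)\le0$, and hence $\langle g,u\rangle\le0$. Summing over the states that end in $z$ gives

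$$\langle g,zB\rangle\le\varepsilon\,\langle g,z\rangle\qquad(|z|\le r). \tag{4.1}$$

The main step is the following lemma. A word with $k$ slips has probability of order $\varepsilon^k$. Part (ii) says that even on that scale it offers no gain from leaving the majority coin, whatever its outcomes are.

**Lemma 1.** *Let $z$ be a word of length $n\le r$ and level $k$. Then*

(i) $|\nu(z)|=O(\varepsilon^{\min(k,n-k)})$;

(ii) *if $z$ begins with a toss of $A$ and $2k<n$, then $\nu(z)\ge-O(\varepsilon^{k+1})$.*

*Proof.* For a pattern $c$ of length $n$, let $P(c)$ and $N(c)$ be the sums of the positive and of the negative parts of $\nu(u)$, over the states $u$ whose last $n$ coins spell $c$. Any word $z$ with pattern $c$ has $-N(c)\le\nu(z)\le P(c)$, so it suffices to bound $P$ and $N$. By (2.1),

$$\nu(cA)=(1-\varepsilon)P(c)-\varepsilon N(c),\qquad \nu(cB)=\varepsilon P(c)-(1-\varepsilon)N(c). \tag{4.2}$$

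Let $c'$ be $c$ without its first coin. By stationarity, for every function $\varphi$ of patterns of length $n$,

$$\sum_c\ \sum_{x\in\{A,B\}}\nu(cx)\,[\varphi(c'x)-\varphi(c)]=0. \tag{4.3}$$

Let $\mathcal A_k$ and $\mathcal B_k$ be the sets of patterns of level $k$ that begin with $A$ and with $B$. Extend $P$ and $N$ to sets by addition. Let $M_k\le1$ be the total of $P+N$ on level $k$.

First take $\varphi$ to be the indicator of the levels at most $k$, where $0\le k<n$. It changes only when $B$ is appended to a member of $\mathcal A_k$, or $A$ to a member of $\mathcal B_{k+1}$. So (4.2) and (4.3) give

$$N(\mathcal A_k)+P(\mathcal B_{k+1})=\frac{\varepsilon}{1-\varepsilon}\,[P(\mathcal A_k)+N(\mathcal B_{k+1})]\le2\varepsilon(M_k+M_{k+1}). \tag{4.4}$$

Next fix $0<k<n$ and put $\eta=\varepsilon(M_{k-1}+M_k+M_{k+1})$. By (4.2) and (4.4), $\nu(cx)=O(\eta)$ for every move $c\to c'x$ that enters or leaves level $k$. Also $N(\mathcal A_k)+P(\mathcal B_k)=O(\eta)$.

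Now let $\varphi$ vanish off level $k$, and on level $k$ let it be the sum of the positions occupied by $B$. A move within the level either drops and appends $A$, which lowers $\varphi$ by $k$, or drops and appends $B$, which raises $\varphi$ by $n-k$. So (4.3) becomes

$$kP(\mathcal A_k)+(n-k)N(\mathcal B_k)=O(\eta).$$

Hence

$$M_k=O\big(\varepsilon(M_{k-1}+M_k+M_{k+1})\big)\qquad(0<k<n).$$

By induction on $j$, $M_k=O(\varepsilon^j)$ whenever $j\le\min(k,n-k)$. This proves (i). If $2k<n$, both $M_k$ and $M_{k+1}$ are $O(\varepsilon^k)$, and (4.4) gives $N(\mathcal A_k)=O(\varepsilon^{k+1})$. This proves (ii). ∎

Since $\nu$ is signed, Lemma 1 leaves open the possibility that nearly indifferent players switch often. The next lemma controls this.

**Lemma 2.** *Let $y$ be a word of length at most $r-2$ that ends in a bare $B$. If $y$ has $j$ tosses of $B$ and more than $j$ tosses of $A$, then $\langle\Delta^2,y\rangle=O(\varepsilon^j)$. Also $\langle\Delta^2,AB\rangle=O(\varepsilon)$ if $r\ge5$.*

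*Proof.* For any word $y=zB$,

$$\nu(zB_H)=\langle\Delta p_B,y\rangle=\langle\Delta p_B,yA\rangle+\nu(yB_H),$$

while $\nu(yA_H)=\langle\Delta p_A,yA\rangle$. Therefore

$$\langle\Delta^2,yA\rangle=\nu(yA_H)+\nu(yB_H)-\nu(zB_H). \tag{4.5}$$

Apply (4.5) and Lemma 1(i) to the given word $y$, and then to $yB$. Since $A$ is always tossed with probability at least $\varepsilon$, we get

$$\langle\Delta^2,yA\rangle=O(\varepsilon^j),\qquad \varepsilon\langle\Delta^2,yB\rangle\le\langle\Delta^2,yBA\rangle=O(\varepsilon^{j+1}).$$

The first assertion follows by addition. It gives $\langle\Delta^2,AAB\rangle=O(\varepsilon)$. Formula (4.5) with the coins exchanged gives $\langle\Delta^2,BAB\rangle=O(\varepsilon)$. The sum of these two is $\langle\Delta^2,AB\rangle$. ∎

*Proof of Theorem 1.* Put $g_i=\Delta(1-\Delta)^i$. This choice comes from the tests in [12] and [14], each stage of which requires a head from the new coin or a tail from the old. Summed over all such tests of length $i$, the probability that $B$ passes is $(p_B+q_A)^i=(1-\Delta)^i$. We have

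$$0\le\Delta g_i\le2^i\Delta^2,\qquad 0\le\Delta-g_i\le2^i\Delta^2. \tag{4.6}$$

We prove the following by induction on $i=0,\dots,s$. If $z=A^{2s+1}v$, where $v$ is any word of length at most $2(s-i)$ and level $j$, then

$$\langle g_i,z\rangle\ge-O(\varepsilon^{j+1}). \tag{4.7}$$

For $i=0$ this is Lemma 1(ii). Suppose it holds for some $i<s$, and let $|v|\le2(s-i-1)$. Use (4.1), the identity $1-\Delta=p_B+q_A$, and the identity $q_A=q_B-\Delta$:

$$\begin{aligned}
\varepsilon\langle g_{i+1},z\rangle&\ge\langle g_{i+1},zB\rangle\\
&=\langle g_ip_B,zB\rangle+\langle g_iq_A,zBA\rangle+\langle g_iq_A,zBB\rangle\\
&=\langle g_i,zB_H\rangle+\langle g_i,zBA_T\rangle+\langle g_i,zBB_T\rangle-\langle\Delta g_i,zBB\rangle .
\end{aligned}$$

Each of the first three terms is at least $-O(\varepsilon^{j+2})$ by the induction hypothesis. The word $zBB$ has level $j+2\le2s$ and length at most $4s+1\le r-2$. So the last term is $O(\varepsilon^{j+2})$, by (4.6) and Lemma 2. Dividing by $\varepsilon$ completes the induction.

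Now

$$\langle g_s,A\rangle=\langle g_s,A^{2s+1}\rangle+\sum_{l=1}^{2s}\langle g_s,A^lB\rangle .$$

The first term is at least $-O(\varepsilon)$ by (4.7). By (4.6) and the two lemmas,

$$\langle g_s,A^lB\rangle\ge\nu(A^lB)-2^s\langle\Delta^2,AB\rangle\ge-O(\varepsilon).$$

Thus $\langle\Delta(1-\Delta)^s,A\rangle\ge-O(\varepsilon)$. Adding the same inequality with the coins exchanged gives

$$\int D\,\big[(1-D)^s(1-w)-(1+D)^sw\big]\,d\mu\ge-O(\varepsilon).$$

The lemmas were applied only to words of length at most $4s+3$, so (3.1) follows. Finally $D(1-D)^s\le De^{-sD}\le1/(es)$. ∎

**5. The two-point prior.** From now on $O(\cdot)$ may depend on $r,p_1,p_2$, whereas $C$ denotes constants depending only on $p_1,p_2$. Here $\nu$ is a positive multiple of $\pi_+-\pi_-$. Let $L_\pm(z)$ be the product of the probabilities of the outcomes in $z$, given its coins.

Consider two states that differ only in their last outcome, and let $X_\pm$ be their total mass under $\pi_\pm$. If their last coin is $A$, the values of $\pi_+-\pi_-$ at these states are $p_1X_+-p_2X_-$ and $q_1X_+-q_2X_-$. This linear map is invertible, and so is the corresponding map for $B$. Hence

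$$\text{the total of }\pi_++\pi_-\text{ on the states of a pattern is at most }C\text{ times the total of }|\pi_+-\pi_-|. \tag{5.1}$$

By Lemma 1(i), a state of level $k$ therefore has probability $O(\varepsilon^{\min(k,r-k)})$. For $r\ge2$ it follows that $\pi_\pm(AB)=O(\varepsilon)$. So for every word $z$ of at most $r$ tosses, all made with $A$,

$$\pi_\pm(z)=\pi_\pm(A)L_\pm(z)+O(\varepsilon). \tag{5.2}$$

This is also true, trivially, for $r=1$.

*Proof of Theorem 2.* Let $0\le k<r/2$ and $z=A_T^{\,r-k}$. Under the two-point prior, $\Delta p_B^{\,i}\le p_2^{\,i}\Delta$. So Lemma 1(ii) and $k$ applications of (4.1) give

$$-O(\varepsilon^{k+1})\le\nu(zB_H^{\,k})\le\varepsilon^k\langle\Delta p_B^{\,k},z\rangle .$$

By (5.2), this says that $\pi_+(A)\ge\lambda_k\pi_-(A)-O(\varepsilon)$. In the same way $\pi_-(B)\ge\lambda_k\pi_+(B)-O(\varepsilon)$. Add the two inequalities. ∎

*Proof of Theorem 3.* Call a state of level less than $r/2$ *deviant* if $\tau(u)>0$. Take any sequence of symmetric equilibria with $\varepsilon\to0$. Pass to a subsequence along which the set of deviant states is constant, the rules converge, and the limits

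$$a_\pm=\lim\pi_\pm(A),\qquad \rho_\pm(u)=\lim\varepsilon^{-\min(j,r-j)}\pi_\pm(u)\quad(u\text{ of level }j)$$

exist. It suffices to prove the assertions along such a subsequence.

Write $\tau$ for the limiting rule. At a deviant state, $\rho_+\le\rho_-$. At a state with $\tau(u)<1$, $\rho_+\ge\rho_-$. By symmetry, $a_++a_-=1$ and $\rho_+(\bar u)=\rho_-(u)$. The limit of $n_1/n_2$ is $R=a_+/a_-$, which lies in $[\lambda^*,\infty]$ by Theorem 2. In particular $a_+>\frac12$.

Put $\gamma=p_1q_2/(p_2q_1)>1$ and $\kappa=p_2q_2/(p_1q_1)$. Then $\kappa>1$ exactly when $p_1+p_2>1$. If $u$ has level $j$ and contains $e(u)$ letters of the kinds $A_H$ and $B_T$, then

$$L_-(u)/L_+(u)=\lambda_j\gamma^{-e(u)},\qquad\lambda_0=\kappa^j\lambda_j . \tag{5.3}$$

Let $m=\lfloor r/2\rfloor$. Let $k$ be the lowest level containing a deviant state if that level is below $m$, and let $k=m$ otherwise.

It helps to regard the stationary equations as describing a flow of mass. A *plain path* starts at a state ending in a toss of $B$, and appends tosses of $A$ for as long as the state begins with a toss of $A$. It stays on one level and visits at most $r$ states. Suppose mass $L_\pm(v)$ is started along plain paths at every state $v$ of level $j\ge1$ that ends in a toss of $B$. Summing over the dropped outcomes shows that the mass visiting each state $u$ of that level is $L_\pm(u)$.

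By (5.2), $\rho_\pm=a_\pm L_\pm$ on level $0$. Suppose this holds on level $j-1$, where $1\le j\le k$. That level has no deviant state, so on the scale $\varepsilon^j$ it feeds mass $a_\pm L_\pm(v)$ into each state $v$ of level $j$ ending in a toss of $B$. If $j<k$, this mass follows plain paths and then leaves the level, while the inflow from level $j+1$ is negligible. By induction, $\rho_\pm=a_\pm L_\pm$ on all levels below $k$, and if $k\ge1$ the input to level $k$ from below is as just described.

We show that $R\le Cr^2\lambda_k$ in every case. Since $\lambda_k\le C\lambda^*$, this proves (a). We also show that under the hypotheses of (b) only $k=0$ is possible.

*Case 1: $k=0$.* A deviant state $u$ of level $0$ gives $R\le\lambda_0\gamma^{-e(u)}$. Since $R\ge\lambda_0$, we have $R=\lambda_0$, and $A_T^r$ is the only deviant state of level $0$. Its probability under $\pi_+$ has a positive limit, whereas $\pi_+(AB)\to0$. So the probability of choosing $B$ there is positive but tends to zero. These are the conclusions of (b).

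*Case 2: $1\le k<m$.* On the scale $\varepsilon^k$, no mass is exchanged with level $k+1$. Plain paths are therefore followed to their ends, $\rho_+\ge a_+L_+$ on level $k$, and $\tau=0$ at the states of this level that begin with $A$. Every move within the level rotates the pattern by one place. Put $h=\rho_-/L_-$. For either outcome $o$, the stationary equations on level $k$ are

$$\begin{aligned}
h(yA_o)&=p_2\,h(A_Hy)+q_2\,h(A_Ty),\\
h(yB_o)&=a_-+p_1\,\tau(B_Hy)h(B_Hy)+q_1\,\tau(B_Ty)h(B_Ty).
\end{aligned} \tag{5.4}$$

Iterating them $r$ times gives $h(u)\le ka_-+\rho_-(c)$, where $c$ is the pattern of $u$ and $\rho_-(c)$ is the total mass of that pattern.

Let $c^*$ be a rotation of $c$ that begins with $B$ and ends with $A$. Its mass comes from states with $\rho_+\ge\rho_-$. So $\rho_+>\rho_-$ at those of its states that end in $A_H$, and their mass leaves the level. Thus at least the fraction $p_2$ of $\rho_-(c^*)$ leaves. At most $ka_-$ enters during $r$ rotations, so

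$$\rho_-(c)\le ka_-+q_2\,\rho_-(c^*).$$

Taking first $c=c^*$, we find $\rho_-(c)\le ka_-/p_2$ for every $c$. Hence $h\le2ka_-/p_2$. At a deviant state $u$ of level $k$, (5.3) gives

$$a_+\le h(u)\,\lambda_k\gamma^{-e(u)}\le(2k/p_2)\,a_-\lambda_k\gamma^{-e(u)} . \tag{5.5}$$

In particular $R\le Cr\lambda_k$.

Now let $\kappa>1$. Since $R\ge\kappa^k\lambda_k$, (5.5) shows that every such deviant state has

$$h(u)\ge\kappa a_->a_-,\qquad \kappa^k\gamma^{e(u)}\le2k/p_2 .$$

So $k$ and $e(u)$ are at most a constant $K=K(p_1,p_2)$. The pattern of a deviant state, read cyclically, then has a maximal run of $i\ge(r-K)/K$ tosses of $A$. Let $c$ be the rotation that ends with this run. It begins with $B$.

For a state $u$ of pattern $c$, apply the first equation of (5.4) $i$ times and the second once. A term containing $\tau$ vanishes unless the $i$ restored tosses of $A$ include at most $K$ heads. Therefore

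$$h(u)\le a_-+(2K/p_2)\,a_-\Pr\{\mathrm{Binomial}(i,p_2)\le K\}.$$

For large $r$ this is less than $\kappa a_-$, so no state of pattern $c$ is deviant. By (5.4), the next rotation has $h=a_-$ and so has no deviant state. The same then holds for each later rotation. This contradiction excludes Case 2 under the hypotheses of (b).

*Case 3: $k=m$ and $r=2m+1$.* Let $S$ be the set of deviant states. If $S$ were empty, every player would choose the majority coin. The sequence of coins would then have the same law under both hypotheses, giving $R=1$. So $S$ is a nonempty subset of level $m$.

By Lemma 1(ii), $\rho_+\ge\rho_-$ at every state of level $m$ that begins with $A$. Equality holds at such a state if $\tau(u)>0$. By symmetry, the mass which then moves up from $u$ equals the mass which moves down from $\bar u$. So on level $m$ each of $\rho_\pm$ satisfies the flow equations of the following chain, with the input from below described earlier. Write $u=dy$, where $d$ is the oldest letter.

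- If $d$ is a toss of $A$, append a toss of $A$ to $\bar y$ with probability $\tau(u)$, and to $y$ otherwise.
- If $d$ is a toss of $B$, append a toss of $B$ to $y$ with probability $\tau(u)$, and stop otherwise.

Consider this chain under the hypothesis $-$, on the support of $\rho_-$, which it cannot leave without stopping. A state ending in $A_H$ is not deviant, because its mass comes from states with $\rho_+\ge\rho_-$. A state beginning with $A$ and ending in $B_T$ is not deviant either, because its ratio $\rho_+/\rho_-$ is $\gamma$ times that of the corresponding state ending in $B_H$.

Unless the chain stops, one of its next $r$ states either begins with $AB$, or begins with $B$ and ends with $A$. Indeed, an initial run of $B$'s is used up within $m$ moves. After that, each move from a state beginning with $AA$ either shortens the initial run or produces a state of the second kind.

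The pattern of the first such state is fixed before its last outcome is drawn. If it is of the second kind, the chain stops there with probability at least $p_2$. If it is of the first kind, then with probability at least $\min(p_2,q_1)$ it is not deviant, and the next state is of the second kind. So the expected lifetime from any state is at most $Cr$. In particular $\rho_-$ is the occupation measure generated by the input.

Until its first visit to $S$, the chain follows a plain path. The mass that ever reaches $S$ is therefore at most $a_-L_-(S)$ under $-$, and at least $a_+L_+(S)/r$ under $+$. Hence

$$a_+L_+(S)/r\le\rho_+(S)\le\rho_-(S)\le Cr\,a_-L_-(S),$$

and $R\le Cr^2\lambda_m$ by (5.3).

*Case 4: $k=m$ and $r=2m$.* Level $m$ receives $a_\pm L_\pm$ from below at the states ending in $B$. By symmetry, it receives $a_\mp L_\pm$ from above at the states ending in $A$. Mass stays on the level exactly when the coin tossed is the coin dropped. Every state has positive input under at least one hypothesis, the possible moves are the same under both, and $\rho_\pm$ are finite. So all mass eventually leaves.

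Let $t_\pm$ be the mass that leaves upward out of an input $L_\pm$ at the states ending in $B$. By stationarity, as much mass crosses the level upward as downward. Under $+$, using symmetry, this says

$$a_+t_+=a_-t_- . \tag{5.6}$$

Let $E_\pm=\sum\tau(u)L_\pm(u)$, summed over the states of level $m$ that begin with $A$. These sums are positive, since under $-$ mass arrives from above and as much must return. Along a plain path, the chance of leaving upward is at least the largest value of $\tau$ met at a state beginning with $A$. Hence $t_+\ge E_+/r$.

To bound $t_-$, we first bound $\rho_-(c)$ for a pattern $c$ of level $m$. Let $P(c)$ and $N(c)$ now be the totals of the positive and negative parts of $\rho_+-\rho_-$ on $c$. Counting both hypotheses, mass at most $r$ enters the set of rotations of $c$, and the same amount leaves. By (2.1), it follows that $N\le r$ on the rotations beginning with $A$, and $P\le r$ on those beginning with $B$. Also $P-N$ varies by at most $2r$ over the rotations. Hence $|P-N|\le3r$ and $P+N\le5r$. By (5.1), $\rho_-(c)\le Cr$.

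Write $\rho_-/L_-=a_-h_B+a_+h_A$, where $L_-h_x$ is the occupation measure generated by an input $L_-$ at the states ending in coin $x$. Iterating the stationary equations $r$ times, as in Case 2, gives

$$a_-h_B+a_+h_A\le r+\max_c\rho_-(c)\le Cr .$$

Iterating them indefinitely gives $h_A(u)+h_B(u)=\sum_{t\ge0}\sigma_t$, where $1=\sigma_0\ge\sigma_1\ge\cdots$. Here $\sigma_t$ is the product of the probabilities of staying on the level at the $t$ preceding moves, averaged over the dropped outcomes. The term $\sigma_t$ belongs to $h_x$ if the pattern of $u$, rotated back $t$ places, ends in $x$. Any $r$ consecutive terms include $m$ of each kind, so summation by parts gives $h_B\le h_A+m$.

Since $a_+>\frac12$, we obtain $h_B\le Cr$, and so $t_-\le CrE_-$. Now (5.6) and (5.3) give $R\le Cr^2\lambda_m$.

Finally, in Cases 3 and 4, the inequality $R\ge\lambda_0$ implies $\kappa^m\le Cr^2$. This is false if $\kappa>1$ and $r$ is large. Under the hypotheses of (b), then, only Case 1 remains. ∎

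**6. Related problems.** For a single experimenter, far larger ratios than $\lambda^*$ are possible. Samuels' randomized memory wheel [12] and the necklace rules of Geiger, Eloy and Wyart [5] give ratios doubly exponential in $r$. Theorem 3(a) shows that such gains are out of reach of symmetric equilibria with rare slips. Cover and Hellman [4] solved the problem for known $p_1,p_2$ when memory is measured by a number of states. The balancing of flow across a cut, used in (4.4), goes back to their work.

Self-interested players who see the whole history can settle on the wrong coin; see Rothschild [11], Banihashem, Hajiaghayi, Shin and Slivkins [3], and, for players who make several tosses each, [2]. The remedies in [8] and [6] use a planner who holds the history and decides what each player is told. Here there is no planner, and nobody holds more than $r$ tosses.

The closest results known to me are those of Banerjee and Fudenberg [1] and Wolitzky [15], whose players sample at random from a large population. Players ignorant of their position are studied by Monzón and Rapp [9]. Slips are Selten's device [13], and ranking events by the number of slips they require is familiar from Young [16].

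The standard tool in that literature is the improvement principle of [1]: since a player can copy a predecessor, there is little left for her to gain in a steady state. This is the case $k=0$ of Lemma 1(ii), and it yields the bound $\lambda_0$ in Theorem 2. It cannot yield Theorem 1, because it also holds in the example at the end of Section 2. What appears to be new is its extension to all orders $k<r/2$, together with Lemma 2 and the converse in Theorem 3.

Several questions remain open. The results concern limiting frequencies, and give no bound on the time needed to approach them. I do not know whether the order $1/r$ in Theorem 1 is best possible, or whether the factor $Cr^2$ in Theorem 3(a) can always be removed. The proof of Lemma 1 depends on there being only two coins.
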